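# HOW MANY DRAWS DOES IT TAKE TO LEARN A CORRELATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stochastic node classifier expresses dependence between labels through its latent noise, and a pairwise log score estimated from $S$ Monte Carlo draws is meant to reward that dependence. We show that the reward is absent until $S$ crosses a threshold, and we locate the threshold to within two draws. Every graph, label law, and latent law determine a spectral quantity $\Lambda$, which on one edge is the maximal correlation of the labels times that of the latents. If $(S+\frac13)\Lambda\le1$, the unique minimiser of the population score over all measurable decoders ignores the noise. If $(S-1)\Lambda>1$, no decoder that ignores the noise is optimal. No criterion based on $\Lambda$ alone can close this window completely. On locally tree-like graphs of degree $\Delta$, a node-wise decoder of a Gaussian Markov random field needs at least about $\Delta$ draws, whereas about $\sqrt\Delta$ can suffice for a one-hop decoder of independent noise. For Gaussian priors, two antithetic draws remove the threshold.

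## 1 INTRODUCTION

Structured latent priors are added to node classifiers so that predictions at neighbouring nodes can fluctuate together. Anonymous (2027) prove that a node-wise decoder gains nothing from such correlation under a separable loss, and they observe that training on one draw penalises any use of the noise. To give the prior a purpose, they retrain with a pairwise composite score, the logarithm of an average over $S=4$ draws of the product of two true-class probabilities. The learned dependence remains negligible. They leave open whether their prior is of no use or the model was never trained to use it.

That experiment presumes that the pairwise score favours dependence. The exact score does, but a simulated score also charges for the variance of its own estimate. A decoder can create covariance across an edge only by creating variance at both ends, so reward and charge appear at the same order. We ask how many draws are needed before the reward wins.

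A Taylor expansion answers this for decoders that barely use the noise. The difficulty is the global question, since a flexible decoder may react violently to rare draws, and we show that such a decoder can win while every infinitesimal perturbation loses. In the information bottleneck, effects of this kind replace maximal correlation by a hypercontractivity constant (Anantharam et al., 2013; Wu et al., 2019). We prove that here they move the threshold by at most $4/3$ of a draw, whatever the graph, the number of classes, or the latent distribution.

The paper makes three contributions. We determine the critical number of draws up to an additive constant, through an approximate superadditivity inequality for mutual information. We evaluate it for spectral priors and local decoders, where it is governed by random-walk returns and by eigenvalues of balls. We show that antithetic sampling restores the incentive with two draws.

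## 2 Related Work

**Multi-Sample Log Scores.** Logarithms of averaged likelihoods are used to train stochastic networks (Raiko et al., 2015), autoencoders (Burda et al., 2016), segmentation models (Monteiro et al., 2020), and misspecified Bayesian predictors (Morningstar et al., 2022). The closest result is Theorem 1 of Raiko et al. (2015), which shows that one draw never favours stochasticity whereas the exact likelihood can. For a fixed model, the leading bias is known to be the relative variance divided by $2S$ (Lee, 1995; Domke & Sheldon, 2018). That expansion underlies the easy half of our theorem, but it is not uniform over decoders. We know of no earlier result that locates the global transition between one draw and infinitely many.

**Collapse Thresholds.** Exact thresholds for posterior collapse are known for linear variational autoencoders (Lucas et al., 2019; Wang & Ziyin, 2022), and Wu et al. (2019) give sufficient conditions for the information bottleneck to leave its trivial solution. The control parameter in these works is a noise level or a regularisation weight. Our objective has no regulariser, and our decoders are unrestricted.

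**Superadditivity Under Dependence.** Relative entropy is superadditive against a product reference. For dependent references, known extensions pay a multiplicative factor that involves a uniform bound on the density ratio (Capel et al., 2018), or, in dual form, they assume Gaussianity (Chen et al., 2015). Our extension pays an additive $\chi^2$ term and needs only maximal correlations (Rényi, 1959).

## 3 When Does the Score Reward the Draw?

### 3.1 Decoders and the Pairwise Score

We condition throughout on a finite graph and its features. The labels $Y=(Y_u)$ have an arbitrary joint law, and $Y_u$ has marginal $\pi_u$, whose finite support we take as the label set at $u$. The latent inputs $Z=(Z_u)$ are independent of $Y$ and have an arbitrary joint law on standard Borel spaces. A *decoder* is any family of measurable kernels $p_u(y\mid z)$. It is node-wise when $Z_u$ is row $u$ of a latent matrix, and it mixes latents when $Z_u$ collects several rows.

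A *scored set* $e$ is an edge or a single node. It carries a weight $w_e>0$, and we keep only the nodes with $D_u:=\sum_{e\ni u}w_e>0$. For independent copies $Z^1,\dots,Z^S$ of $Z$, the population score is

$$\mathcal L_S(p)=-\sum_e w_e\,\mathbb E\log\Big[\frac1S\sum_{s=1}^S\prod_{u\in e}p_u(Y_u\mid Z_u^s)\Big].\tag{1}$$

The edge terms are the population form of Eq. (44) of Anonymous (2027), and the node terms are their $S$-draw marginal likelihood.

Among decoders that ignore the draw, the best is $p_u^0(y\mid z)=\pi_u(y)$, with score $\mathcal L^0=\sum_uD_uH(Y_u)$. By Jensen's inequality, a decoder that beats $\mathcal L^0$ must predict dependent labels on some edge. The *critical number of draws* is

$$S^\star=\min\{S:\ \inf_p\mathcal L_S(p)<\mathcal L^0\}.$$

It is at least two, and every $S\ge S^\star$ also rewards the draw because $\mathcal L_S(p)$ is non-increasing in $S$ (Burda et al., 2016).

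Write $\|\cdot\|$ for the $L^2$ norm. An *interaction* at $u$ is a square-integrable $\alpha_u(Y_u,Z_u)$ with $\mathbb E[\alpha_u\mid Y_u]=\mathbb E[\alpha_u\mid Z_u]=0$. Define

$$\Lambda=\sup_{\alpha\ne0}\ \frac{2\sum_{\{u,v\}}w_{uv}\,\mathbb E[\alpha_u\alpha_v]}{\sum_uD_u\|\alpha_u\|^2}\in[0,1],\tag{2}$$

where the supremum runs over families of interactions and is zero if only the zero family exists.

Let $\theta_{uv}$ and $r_{uv}$ be the maximal correlations of $(Y_u,Y_v)$ and $(Z_u,Z_v)$, that is, the norms of the conditional expectation operators on centred functions. Interactions form the tensor product of the two centred spaces, and operator norms multiply. Hence $\Lambda=\theta r$ when one edge is the only scored set, and $\Lambda\le\max\theta_{uv}r_{uv}$ in general.

### 3.2 The Critical Number of Draws

Appendix A proves the main result.

**Theorem 3.1 (Draw threshold).** *Let $S\ge2$.*

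*(i) If $(S+\frac13)\Lambda\le1$, then $\eta:=(S-\frac23)^{-1}-\Lambda(1+\Lambda)$ is positive and every decoder satisfies*

$$\mathcal L_S(p)-\mathcal L^0\ \ge\ \frac\eta8\sum_uD_u\Big(\mathbb E\,\mathrm{TV}\big(p_u(\cdot\mid Z_u),\pi_u\big)\Big)^2.\tag{3}$$

*In particular, $p^0$ is the unique minimiser up to null sets.*

*(ii) If $(S-1)\Lambda>1$, there are decoders arbitrarily close to $p^0$ in the uniform norm with $\mathcal L_S(p)<\mathcal L^0$.*

*Consequently $S^\star=\infty$ when $\Lambda=0$, and otherwise*

$$\frac1\Lambda-\frac13\ <\ S^\star\ \le\ \frac1\Lambda+2.\tag{4}$$

Eq. (3) also constrains imperfect training, since any decoder with a nearly optimal score nearly ignores the draw. Extra capacity and better optimisation therefore cannot recover the dependence. When both ends of a single edge read the same non-degenerate latent, $r=1$, and the theorem gives maximal correlation an operational meaning: $1/\theta$ is, to within two, the number of draws at which simulated likelihood first notices that two variables are dependent.

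Some window between the two conditions is unavoidable, as Appendix B shows.

**Proposition 3.2 (No exact criterion in $\Lambda$).** *Let $\rho_S=2-2/\big(S\log\frac S{S-1}\big)$, which satisfies $1/\rho_S>S-\frac12$ and $1/\rho_S=S-\frac16+O(1/S)$.*

*(i) For $S\ge2$ and $\rho_S<r\le1$, some one-edge model with $\Lambda=r$ has $\inf_p\mathcal L_S(p)<\mathcal L^0$.*

*(ii) For $S\ge4$ and $0\le r\le1/(S-1)$, some one-edge model with $\Lambda=r$ has $\inf_p\mathcal L_S(p)=\mathcal L^0$.*

For $S\ge4$, both behaviours thus occur at every $\Lambda\in(\rho_S,1/(S-1)]$. The constant $-1$ in Theorem 3.1 is optimal, and the best replacement for $\frac13$ lies in $[-\frac16,\frac13]$.

### 3.3 Why Second Moments Suffice

The proof selects one of the $S$ draws in proportion to its likelihood. This tilts the law $P$ of labels and latents to a law $Q$ with the same label marginal. On one edge, the gain of any decoder over $p^0$ is then at most

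$$I_Q(Y_u;Z_u)+I_Q(Y_v;Z_v)-D_{\rm KL}(Q\|P)-\frac{\chi^2(Q\|P)}{2(S-2/3)},$$

where the last term is the price of tilting the draws that were not selected. Lemma A.2 gives

$$I_Q(Y_u;Z_u)+I_Q(Y_v;Z_v)\le D_{\rm KL}(Q\|P)+\frac{\theta r(1+\theta r)}2\,\chi^2(Q\|P).\tag{5}$$

Both the failure of superadditivity and the cost of finite sampling are measured in $\chi^2$, so it remains to compare two coefficients. The delicate step is to obtain the product $\theta r$ in Eq. (5), rather than the smaller of its factors.

## 4 What Does a Structured Prior Buy?

In this section the latent matrix $N\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,\Sigma)$ columns with $\Sigma\succ0$, and $\Gamma$ is the correlation matrix of $\Sigma$. The input $Z_u$ collects the rows in a read set $B_u\ni u$. Appendix C contains the proofs.

### 4.1 Correlating the Prior or Widening the Decoder

Score every edge with unit weight and no single nodes, and let $M$ be the symmetrically normalised adjacency matrix of a graph without isolated nodes. The Gaussian Markov random field (GMRF) has $\Sigma=(I+\beta(I-M))^{-1}$. Call the labels *$\theta$-symmetric* if they are uniform on $C\ge2$ classes and $\Pr(Y_v=y'\mid Y_u=y)=\theta\mathbf 1\{y=y'\}+(1-\theta)/C$ on every edge, with $0<\theta\le1$.

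**Proposition 4.1 (Returns and read sets).** *Let the labels be $\theta$-symmetric.*

*(i) For a node-wise decoder, $\Lambda=\theta\,\lambda_{\max}(M\circ\Gamma)$, where $\circ$ is the entrywise product. For the GMRF, with $t=\beta/(1+\beta)$ and $\tau_u$ the first return time of simple random walk started at $u$,*

$$\theta\min_u\mathbb E\,t^{\tau_u-1}\ \le\ \Lambda\ \le\ \theta\max_u\mathbb E\,t^{\tau_u-1}.$$

*(ii) For $\Sigma=I$, we have $\Lambda=\theta\max_j\lambda_{\max}(M_j)$, where $M_j$ is the principal submatrix of $M$ on the nodes that read row $j$.*

*For arbitrary labels, any prior, and any read sets, $\Lambda$ is at most its value for $1$-symmetric labels.*

**Corollary 4.2 (Regular graphs).** *Fix $\Delta\ge3$, $\beta>0$, and a radius $\ell\ge1$. On $\Delta$-regular graphs whose girth tends to infinity, with $\theta$-symmetric labels, $\Lambda$ behaves as follows.*

| Prior | Read set | $\Lambda/\theta$ |
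|---|---|---|
| GMRF | own row | tends to $\dfrac{2t}{\Delta+\sqrt{\Delta^2-4(\Delta-1)t^2}}<\dfrac1{\Delta-1}$ |
| independent | ball of radius 1 | equals $1/\sqrt\Delta$ |
| either | ball of radius $\ell$ | at most $2\sqrt{\Delta-1}/\Delta+o(1)$ |

At any fixed $\beta$, a node-wise decoder thus needs more than $(\Delta-1)/\theta-\frac13$ draws in this limit. One hop over independent noise needs at most $\sqrt\Delta/\theta+2$. Adding the GMRF and further hops then lowers $1/\Lambda$ by less than a factor of two. Anonymous (2027) find that prior and decoder act as substitutes for prescribed sign read-outs, and the corollary gives a counterpart for optimal decoders.

Their retraining experiment uses $S=4$ and gives node and edge terms equal total weight. On a regular graph this weighting multiplies $\Lambda$ by $\frac23$, so Theorem 3.1(i) applies whenever every $\theta_{uv}r_{uv}\le9/26$. For a node-wise GMRF decoder with $\Delta\ge4$ and sufficiently large girth, $\Lambda<\frac29<\frac3{13}$. There the four-draw optimum ignores the noise even if all labels are copies of a single coin.

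### 4.2 Low-Rank Priors and Larger Scored Sets

Pair statistics cannot govern larger scored sets in general. Three fair bits of even parity are pairwise independent. Yet copying a shared latent with the same law, with independent errors of probability $\gamma\in(0,\frac12)$, gains $\log(1+(1-2\gamma)^3)$ on their joint score as $S\to\infty$. Gaussian priors still admit a one-sided bound.

**Proposition 4.3 (Arbitrary scored sets).** *Let the decoder be node-wise and $S\ge2$, and allow any subsets of nodes as scored sets in Eq.* (1)*, including the whole graph. If $2S(\lambda_{\max}(\Gamma)-1)\le1$, then $p^0$ is the unique minimiser.*

The rank-$k$ surrogate of Anonymous (2027) has $0\preceq I-\Sigma\preceq U_kU_k^\top$, where $U_k$ holds $k$ Laplacian eigenvectors. With $a=\max_v(1-\Sigma_{vv})$, both $|\Gamma_{uv}|$ for $u\ne v$ and $\lambda_{\max}(\Gamma)-1$ are at most $a/(1-a)$. Since $r_{uv}=|\Gamma_{uv}|$ for Gaussian rows, the node-wise optimum ignores this prior under pairwise scores when $S\le(1-a)/a-\frac13$, and under all scores when $S\le(1-a)/(2a)$.

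If the rows of $U_k$ have squared norm $O(k/n)$, even the full joint likelihood therefore needs $\Omega(n/k)$ draws. Their Table 10 gives $a\le0.12$ on all eight benchmarks at $k=64$ and $\beta=1$. For that prior, no pairwise score with $S\le7$ rewards the draw, whatever the label law.

### 4.3 Two Draws Are Enough When They Are Antithetic

The threshold comes from the independence of the draws, and a classical coupling (Hammersley & Morton, 1956; Domke & Sheldon, 2019) removes it.

**Proposition 4.4 (Antithetic pair).** *Evaluate Eq.* (1) *with the two draws $N$ and $-N$. If $\Lambda>0$, some decoder scores strictly below $\mathcal L^0$.*

## 5 Conclusion

A simulated pairwise score starts to reward dependence at $1/\Lambda$ draws, give or take two, and below that point its optimum contains no dependence at all. A null result for a structured prior should therefore be read against this threshold, or repeated with antithetic draws.

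Our results concern the population score of a decoder class that contains $p^0$. They do not cover auxiliary losses or optimisation dynamics. We ran no experiments and did not estimate the label correlations that remain after conditioning on features, so we do not claim that the threshold alone explains any benchmark result. The best constant in Theorem 3.1(i), and a matching threshold for larger scored sets, remain open.

# APPENDIX

## A Proof of the Draw Threshold

A bar denotes the average over the $S$ draws, with $Y$ held fixed, and $0\log0=0$. Put $f_u=p_u(Y_u\mid Z_u)/\pi_u(Y_u)$ and $W_e=\prod_{u\in e}f_u$. Each $f_u$ is bounded, $\mathbb E[f_u\mid Z_u]=1$, and

$$\mathcal L^0-\mathcal L_S(p)=\sum_ew_e\,\mathbb E\log\overline{W_e}.\tag{6}$$

A *tilt* is a bounded function $\omega(Y,Z)\ge0$ with $\mathbb E[\omega\mid Y]=1$. The first lemma starts from the resampling view of multi-sample bounds (Cremer et al., 2017; Domke & Sheldon, 2018).

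**Lemma A.1 (Cost of selecting a draw).** *Let $S\ge2$, and let $W(Y,Z)\ge0$ be bounded with $\mathbb E\log\overline W>-\infty$. Then some tilt $\omega$ has $\mathbb E[\omega\log W]$ finite and*

$$\mathbb E\log\overline W\le\mathbb E[\omega\log W]-\mathbb E[\omega\log\omega]-\frac{\|\omega-1\|^2}{2(S-2/3)}.\tag{7}$$

*Moreover,*

$$\mathbb E\log\overline W\le S\,\mathbb E\log\frac{S-1+W}S.\tag{8}$$

*Proof.* Write $W_s=W(Y,Z^s)$. Given the labels and all draws, choose an index $J$ equal to $s$ with probability $q_s=W_s/(S\overline W)$. Let $\omega(Y,Z^1)=S\,\mathbb E[q_1\mid Y,Z^1]\in[0,S]$. By exchangeability, $J$ is uniform given $Y$, so $\omega$ is a tilt. Taking expectations in $\log\overline W=\sum_sq_s\log W_s-\sum_sq_s\log(Sq_s)$ gives

$$\mathbb E\log\overline W=\mathbb E[\omega\log W]-I(J;Z^1,\dots,Z^S\mid Y).$$

The information is at most $\log S$, so both terms are finite. The draws are independent given $Y$. The chain rule and data processing therefore give

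$$I(J;Z^1,\dots,Z^S\mid Y)\ge\sum_sI(\mathbf 1\{J=s\};Z^s\mid Y)=\mathbb E\Big[\omega\log\omega+(S-\omega)\log\frac{S-\omega}{S-1}\Big].$$

Hence

$$\mathbb E\log\overline W\le\mathbb E\Big[\omega\log\frac W\omega+(S-\omega)\log\frac{S-1}{S-\omega}\Big].\tag{9}$$

Concavity of the logarithm, with weights $\omega/S$ and $1-\omega/S$, yields Eq. (8). For Eq. (7), Taylor's formula at $\omega=1$ gives

$$(S-\omega)\log\frac{S-\omega}{S-1}+\omega-1=(\omega-1)^2\int_0^1\frac{(1-x)\,dx}{S-1-x(\omega-1)}.$$

The denominator is at most $S-1+x$. The density $2(1-x)$ has mean $\frac13$, so by Jensen's inequality the integral is at least $1/(2(S-\frac23))$. Substituting into Eq. (9) and using $\mathbb E\omega=1$ completes the proof. □

Now take one tilt $\omega_e$ for each scored set, and define

$$g_u=\frac1{D_u}\sum_{e\ni u}w_e\,\mathbb E[\omega_e\mid Y_u,Z_u],\qquad\lambda_u=\mathbb E[g_u\mid Z_u],$$

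$$I_u=\mathbb E\Big[g_u\log\frac{g_u}{\lambda_u}\Big],\qquad\chi=\sum_ew_e\|\omega_e-1\|^2.$$

Then $\mathbb E[g_u\mid Y_u]=1$ and $\mathbb E\lambda_u=1$, so $I_u$ is the mutual information of $Y_u$ and $Z_u$ under the density $g_u$. For functions $\phi_u(Y_u,Z_u)$ that are bounded above,

$$\sum_ew_e\,\mathbb E\Big[\omega_e\sum_{u\in e}\phi_u\Big]=\sum_uD_u\,\mathbb E[g_u\phi_u].\tag{10}$$

**Lemma A.2 (Superadditivity with a $\chi^2$ defect).** *Every family of tilts satisfies*

$$\sum_uD_uI_u\le\sum_ew_e\,\mathbb E[\omega_e\log\omega_e]+\frac{\Lambda(1+\Lambda)}2\,\chi.$$

*Proof.* The function $\alpha_u=g_u-\lambda_u$ is a bounded interaction. Let $A=\sum_uD_u\|\alpha_u\|^2$.

*Size of the interactions.* We have $\mathbb E[g_u\alpha_u]=\|\alpha_u\|^2$ and $\mathbb E\alpha_u=0$. Eq. (10), Cauchy–Schwarz, and Eq. (2) give

$$A=\sum_ew_e\,\mathbb E\Big[(\omega_e-1)\sum_{u\in e}\alpha_u\Big]\le\sqrt\chi\,\Big(\sum_ew_e\Big\|\sum_{u\in e}\alpha_u\Big\|^2\Big)^{1/2}\le\sqrt{\chi(1+\Lambda)A}.$$

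Thus $A\le(1+\Lambda)\chi$, and it suffices to prove the lemma with defect $\Lambda A/2$.

*A soft truncation.* Let $\varphi(\lambda)=\lambda$ on $[0,1]$ and $\varphi(\lambda)=\sqrt{2\lambda-1}$ on $[1,\infty)$. Then

$$\text{(a) }\varphi\le\lambda,\qquad\text{(b) }\varphi^2-\varphi\ge\lambda-1,\qquad\text{(c) }\varphi^2-1\le2\lambda\log\varphi.$$

Claims (a) and (b) follow from $(\lambda-1)^2\ge0$. For $0<\lambda\le1$, claim (c) is the standard bound $\lambda-1/\lambda\le2\log\lambda$. For $\lambda\ge1$, it is $\log x\ge2(x-1)/(x+1)$ at $x=2\lambda-1$.

Set $\sigma_u=\varphi(\lambda_u)$ and $h_u=g_u\sigma_u/\lambda_u$, where $\sigma_u/\lambda_u:=1$ if $\lambda_u=0$. Then $0\le h_u\le g_u$ and $\mathbb E[h_u\mid Z_u]=\sigma_u$. Decompose $h_u$ orthogonally as

$$h_u=m_u+a_u(Y_u)+b_u(Z_u)+c_u,$$

where $m_u=\mathbb E\sigma_u$, $a_u=\mathbb E[h_u\mid Y_u]-m_u$, $b_u=\sigma_u-m_u$, and $c_u$ is an interaction. Since $a_u+c_u=h_u-\sigma_u=(\sigma_u/\lambda_u)\alpha_u$, claim (a) gives

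$$\|a_u\|^2+\|c_u\|^2\le\|\alpha_u\|^2.\tag{11}$$

The variable $\mathbb E[h_u\mid Y_u]$ lies in $[0,1]$ and has mean $m_u$. Averaging (b) gives $m_u\le\mathbb E\sigma_u^2$. Therefore

$$\|a_u\|^2\le m_u-m_u^2\le\mathbb E\sigma_u^2-m_u^2=\|b_u\|^2.\tag{12}$$

*Turning main effects into an interaction.* On an edge $\{u,v\}$, independence of $Y$ and $Z$ removes all mixed terms, so

$$\mathbb E[h_uh_v]=m_um_v+\mathbb E[a_ua_v]+\mathbb E[b_ub_v]+\mathbb E[c_uc_v].$$

Let $\hat b_u=b_u/\|b_u\|$, or $\hat b_u=0$ if $b_u=0$. The product $c'_u=a_u\hat b_u$ is an interaction with $\|c'_u\|\le\|a_u\|$. With $\gamma=\mathbb E[\hat b_u\hat b_v]\le1$ we have $\mathbb E[c'_uc'_v]=\gamma\,\mathbb E[a_ua_v]$. By Eq. (12), $\mathbb E[a_ua_v]\le\|b_u\|\|b_v\|$, so

$$\mathbb E[a_ua_v]+\mathbb E[b_ub_v]=\mathbb E[c'_uc'_v]+(1-\gamma)\mathbb E[a_ua_v]+\gamma\|b_u\|\|b_v\|\le\mathbb E[c'_uc'_v]+\|b_u\|\|b_v\|.$$

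Since $m_um_v+\|b_u\|\|b_v\|\le\frac12(\mathbb E\sigma_u^2+\mathbb E\sigma_v^2)$, it follows that

$$\mathbb E[h_uh_v]-1\le\tfrac12(\mathbb E\sigma_u^2-1)+\tfrac12(\mathbb E\sigma_v^2-1)+\mathbb E[c_uc_v]+\mathbb E[c'_uc'_v].$$

For a scored single node, $\mathbb Eh_u-1=m_u-1\le\frac12(\mathbb E\sigma_u^2-1)$. Sum these bounds with weights $w_e$, apply Eq. (2) to $c$ and to $c'$, and use (c) and Eq. (11). This yields

$$\sum_ew_e\Big(\mathbb E\prod_{u\in e}h_u-1\Big)\le\sum_uD_u\,\mathbb E[\lambda_u\log\sigma_u]+\frac\Lambda2A.\tag{13}$$

*Gibbs' inequality.* Apply $\omega\log H\le\omega\log\omega+H-\omega$ with $\omega=\omega_e$ and $H=\prod_{u\in e}h_u$. By Eq. (10),

$$\sum_uD_u\,\mathbb E[g_u\log h_u]\le\sum_ew_e\,\mathbb E[\omega_e\log\omega_e]+\sum_ew_e\Big(\mathbb E\prod_{u\in e}h_u-1\Big).$$

Here $\mathbb E[g_u\log h_u]=I_u+\mathbb E[\lambda_u\log\sigma_u]$, and both terms are finite because $g_u$ is bounded. Inserting Eq. (13) cancels the second term and leaves the defect $\Lambda A/2$. □

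*Proof of Theorem 3.1.* We treat the two regimes in turn.

*Below the threshold.* With $x=S+\frac13$, we have $\Lambda(1+\Lambda)\le(x+1)/x^2<1/(x-1)$. Hence $0<\eta<1$. We may assume that $\mathcal L_S(p)$ is finite. Apply Lemma A.1 to each $W_e$, and form $g_u,\lambda_u,I_u,\chi$ from the resulting tilts.

Both $g_u$ and $\lambda_uf_u$ are probability densities. Let $K_u=\mathbb E[g_u\log(g_u/(\lambda_uf_u))]\ge0$ be their relative entropy, so that $\mathbb E[g_u\log f_u]=I_u-K_u$. Eqs. (6), (7), and (10), followed by Lemma A.2, give

$$\mathcal L_S(p)-\mathcal L^0\ge\sum_uD_uK_u+\frac\eta2\chi.\tag{14}$$

The expected total variation in Eq. (3) is $T_u=\frac12\mathbb E|f_u-1|$. We have $\mathbb E|f_u-\lambda_uf_u|=\mathbb E|1-\lambda_u|\le\|g_u-1\|$, and Pinsker's inequality gives $\mathbb E|\lambda_uf_u-g_u|\le\sqrt{2K_u}$. By the triangle inequality,

$$T_u\le\|g_u-1\|+\sqrt{K_u/2}.$$

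Each scored set has at most two nodes, so Jensen's inequality gives $\sum_uD_u\|g_u-1\|^2\le2\chi$. Thus $\sum_uD_uT_u^2\le4\chi+\sum_uD_uK_u$, and Eq. (14) implies Eq. (3).

*Above the threshold.* Bounded interactions are dense among interactions, because one can truncate and then centre in each variable. Choose bounded $\alpha_u$ whose quotient in Eq. (2) exceeds $1/(S-1)$. For small $\varepsilon$, the choice $f_u=1+\varepsilon\alpha_u$ defines a decoder. On an edge,

$$\mathbb E\log\overline{W_e}=\varepsilon^2\Big(\mathbb E[\alpha_u\alpha_v]-\frac{\|\alpha_u+\alpha_v\|^2}{2S}\Big)+O(\varepsilon^3),$$

and the same formula with $\alpha_v=0$ holds on a single node. Summing gives

$$\mathcal L^0-\mathcal L_S(p)=\frac{\varepsilon^2}{2S}\Big(2(S-1)\sum_{\{u,v\}}w_{uv}\mathbb E[\alpha_u\alpha_v]-\sum_uD_u\|\alpha_u\|^2\Big)+O(\varepsilon^3),$$

which is positive for small $\varepsilon\neq0$.

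Part (i) and $S^\star\ge2$ give the lower bound in Eq. (4). Part (ii) at $S=\lfloor1/\Lambda\rfloor+2$ gives the upper bound. □

## B Both Behaviours Inside the Window

*Proof of Proposition 3.2.* Let $x_S=S\log\frac S{S-1}-1=\sum_{j\ge1}S^{-j}/(j+1)$. Then $1/\rho_S=\frac12+1/(2x_S)$. The stated estimates follow from $2x_S<1/(S-1)$ and $2x_S=S^{-1}+\frac23S^{-2}+O(S^{-3})$.

Both models have one edge of unit weight and a common label $Y_u=Y_v$, uniform on $C$ values. The latent $Z_u$ is uniform on the same set, and $Z_v$ copies it with probability $r$ and is otherwise redrawn uniformly. The maximal correlations are $1$ and $r$, so $\Lambda=r$.

*(i) Many classes.* Fix $\delta\in(0,1)$. At both nodes let $f=\delta$ when the latent equals the label, and $f=(C-\delta)/(C-1)$ otherwise. In a given draw, both latents equal the label with probability $r/C+O(C^{-2})$, and exactly one does with probability $2(1-r)/C+O(C^{-2})$. Matches in two different draws have probability $O(C^{-2})$, and $\log\overline W$ is bounded uniformly in $C$. Hence

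$$\lim_{C\to\infty}C\,\mathbb E\log\overline W=2(1-\delta)+Sr\log\frac{S-1+\delta^2}S+2S(1-r)\log\frac{S-1+\delta}S.$$

As $\delta\to0$ this tends to $2-(2-r)(1+x_S)$, which is positive when $r>\rho_S$. A small $\delta$ and then a large $C$ give the model.

*(ii) Two classes.* Take $C=2$ with latents in $\{\pm1\}$. Every decoder of finite score has $f_u=c_u(Y_u)(1+a_u(Y_u)Z_u)$ with $c_u>0$, $\mathbb Ec_u=1$, and $|a_u|\le1$. Since $\mathbb E\log c_u\le0$, it suffices by Eq. (8) to show that $\mathbb E\log((S-1+W)/S)\le0$ for $W=(1+aZ_u)(1+bZ_v)$ and constants $|a|,|b|\le1$. This expectation equals

$$\frac{1+r}4\log P_++\frac{1-r}4\log P_-,\qquad P_\pm=1+\frac{\pm2(S-1)ab+a^2b^2-a^2-b^2}{S^2}.$$

Put $y=|ab|/S$ and $\kappa=(S-2)/S\ge\frac12$. Since $a^2+b^2\ge2|ab|$, the larger of $P_\pm$ is at most $1+2\kappa y+y^2$, and the smaller is at most $(1-y)^2$. The two weights sum to $\frac12$, and neither exceeds $S/(4(S-1))$. The expectation is therefore at most $SF(y)/(4(S-1))$, where

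$$F(y)=\log(1+2\kappa y+y^2)+2\kappa\log(1-y),\qquad F'(y)=\frac{2y(1+\kappa)(1-2\kappa-y)}{(1+2\kappa y+y^2)(1-y)}\le0.$$

Since $F(0)=0$, no decoder beats $p^0$. □

## C Gaussian Priors

**Lemma C.1 (Linear interactions suffice).** *In the setting of Section 4, the supremum in Eq.* (2) *is unchanged when restricted to $\alpha_u=\sum_{j\in B_u}\zeta_{uj}(Y_u)N_{j1}$ with centred $\zeta_{uj}$.*

*Proof.* Let $H$ be the span of the entries in the first column of $N$, and let $H_u$ be the span of those in rows $B_u$. The Wiener chaos decomposition identifies the square-integrable functions of a Gaussian space isometrically with the direct sum of its symmetric tensor powers, consistently across subspaces (Janson, 1997, Chapters 2 and 4). It sends the centred functions of $Z_u$ to

$$\bigoplus_{k\ge1}(H_u\otimes\mathbb R^d)^{\odot k}\subseteq H_u\otimes\mathcal K,\qquad\mathcal K=\mathbb R^d\otimes\bigoplus_{k\ge0}(H\otimes\mathbb R^d)^{\otimes k}.$$

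The space $\mathcal K$ does not depend on $u$. Expanding in an orthonormal basis of $\mathcal K$ splits the numerator and denominator of Eq. (2) into matching sums over families of the stated form. A bound on the quotient of each family therefore bounds the whole quotient. □

*Proof of Proposition 4.1.* Let $\Lambda_Z$ be the supremum of $\sum_{u,v}M_{uv}\mathbb E[\xi_u\xi_v]/\sum_u\|\xi_u\|^2$ over centred functions $\xi_u(Z_u)$. Conditioning on $Y$ and taking $\xi_u=\sqrt{D_u}\,\alpha_u$ shows that $\Lambda\le\Lambda_Z$ for all labels. For $\theta$-symmetric labels, conditional expectation across an edge multiplies centred functions of the label by $\theta$. Expanding in one orthonormal basis of such functions gives $\Lambda=\theta\Lambda_Z$, which also proves the last claim. By Lemma C.1 we may take $\xi_u$ linear in the first column.

(i) The choice $\xi_u=x_uN_{u1}/\sqrt{\Sigma_{uu}}$ gives $\Lambda_Z=\lambda_{\max}(M\circ\Gamma)$. For the GMRF, $\Sigma$ is proportional to $G=\sum_{k\ge0}t^kM^k$, whose entries are non-negative. The matrix $M$ is diagonally similar to the transition matrix of the walk, so the renewal identity gives $G_{uu}=1/(1-\mathbb E\,t^{\tau_u})$. With $x_u=\sqrt{G_{uu}}$, the identity $G=I+tMG$ yields

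$$\frac{((M\circ\Gamma)x)_u}{x_u}=\frac{(MG)_{uu}}{G_{uu}}=\frac{G_{uu}-1}{t\,G_{uu}}=\mathbb E\,t^{\tau_u-1}.$$

The Collatz–Wielandt bounds place $\lambda_{\max}(M\circ\Gamma)$ between the smallest and largest of these ratios.

(ii) For $\xi_u=\sum_{j\in B_u}x_{uj}N_{j1}$, numerator and denominator both split over $j$. The $j$th terms form a Rayleigh quotient of $M_j$. □

*Proof of Corollary 4.2.* The law of $\tau_u$ converges to its law on the infinite $\Delta$-regular tree, uniformly in $u$. Since $t<1$, the quantity $\mathbb E\,t^{\tau_u-1}$ converges to the generating function $F$ of the time to hit a given neighbour on the tree. Conditioning on the first step gives $F=t/\Delta+t(1-1/\Delta)F^2$. Its only root in $[0,1]$ is the stated limit, which increases to $1/(\Delta-1)$ as $t\uparrow1$.

A ball of radius one induces a star, whose largest adjacency eigenvalue is $\sqrt\Delta$. Any ball of fixed radius eventually induces a tree of maximum degree $\Delta$, whose largest adjacency eigenvalue is at most $2\sqrt{\Delta-1}$. Proposition 4.1(ii) now gives the claims for independent noise. The bound $b=2\sqrt{\Delta-1}/\Delta$ is the neighbour-correlation bound for local algorithms of Backhausz et al. (2015).

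For the GMRF, write $\xi_u=x_u^\top\Sigma^{1/2}\varepsilon$, with $\varepsilon$ standard Gaussian and $x_u$ supported on $B_u$. Choose a polynomial $q$ with $|q(x)\sqrt{1+\beta(1-x)}-1|\le\delta$ on $[-1,1]$. Then $\xi'_u=x_u^\top q(M)\varepsilon$ reads independent noise within radius $\ell+\deg q$, and $\|\xi'_u-\xi_u\|\le\delta\|\xi_u\|$. Since $\|M\|\le1$, for large girth we obtain

$$\Lambda_Z\le b(1+\delta)^2+\delta(2+\delta).$$

Letting $\delta\to0$ completes the proof. □

*Proof of Proposition 4.3.* Theorem 1(i) of Chen et al. (2015), with equal exponents, states the following. If centred jointly Gaussian vectors $X_i$ have covariance $T\preceq q\,\mathrm{diag}(T_{11},\dots,T_{mm})$, then $\mathbb E\prod_i\phi_i(X_i)\le\prod_i(\mathbb E\phi_i(X_i)^q)^{1/q}$ for all measurable $\phi_i\ge0$. With $q=\lambda_{\max}(\Gamma)\ge1$, this gives

$$\mathbb E[W_e^{1/q}\mid Y]\le\prod_{u\in e}\mathbb E[f_u\mid Y]^{1/q}.$$

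Suppose the score is finite, and let $\omega_e$ be the tilt of Lemma A.1. Gibbs' variational inequality, applied conditionally on $Y$, gives

$$\mathbb E[\omega_e\log W_e]\le q\,\mathbb E[\omega_e\log\omega_e]+\sum_{u\in e}\mathbb E\log\mathbb E[f_u\mid Y]\le q\,\mathbb E[\omega_e\log\omega_e],$$

where the last step is Jensen's inequality. Since $\mathbb E[\omega_e\log\omega_e]\le\|\omega_e-1\|^2$, Eq. (7) yields

$$\mathbb E\log\overline{W_e}\le\Big(q-1-\frac1{2(S-2/3)}\Big)\|\omega_e-1\|^2.$$

The coefficient is negative, so $p^0$ is a minimiser and every minimiser has $\omega_e=1$ for all $e$. For a minimiser, Eq. (7) then gives $0\le\sum_{u\in e}\mathbb E\log f_u$. Since $\mathbb Ef_u=1$, this forces $f_u=1$ almost surely. □

*Proof of Proposition 4.4.* By Lemma C.1, some linear interactions have $\sum w_{uv}\mathbb E[\alpha_u\alpha_v]>0$. Clipping each $N_{j1}$ to a sufficiently large symmetric interval preserves this inequality and leaves bounded interactions that are odd in $N$. Take $f_u=1+\varepsilon\alpha_u$. The average of $W_e$ over $N$ and $-N$ is $1$ on a single node and $1+\varepsilon^2\alpha_u\alpha_v$ on an edge. The gain over $\mathcal L^0$ is therefore

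$$\varepsilon^2\sum_{\{u,v\}}w_{uv}\,\mathbb E[\alpha_u\alpha_v]+O(\varepsilon^4),$$

which is positive for small $\varepsilon\ne0$. □
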